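# EXACT GROUP RECOVERY BY MERGING BLOCKS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multiplication table of a group of order $n$ can be completed from $\mathcal O(n^{3/2}\sqrt{\log n})$ random entries by minimizing the gradient sensitivity of an operator-valued factorization. Anonymous (2027) proved this by a union bound over the cuts of comparison graphs with dependent edges. We give a proof that needs no cuts, no dependent edges and no separate coverage estimate. Pairing the rows of the table produces independent random sets, and a certain quotient of output matrices is constant on each of them. Merging along one such set shrinks the expected number of surplus blocks of a partition by a fixed factor. This recursion is the only probabilistic estimate required. It gives every conclusion of the passive recovery theorem and relaxes the sampling condition from $p^2n\ge 6\log(8n^2/\delta)$ to $p^2n\ge 3\log(5n^2/\delta)$. The matrix inequality behind the theorem is also proved here, so only textbook results are assumed.

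## 1 INTRODUCTION AND MOTIVATION

Completing a group table means predicting all $n^2$ products from a sample of them. The HyperCube model (Huh, 2025) assigns three matrices to each group element and, among the assignments that fit the sample, selects one of least sensitivity. The main theorem of Anonymous (2027, Theorem 9) concerns samples that contain each input pair independently with probability $p$. If $p^2n\ge6\log(8n^2/\delta)$, then with probability at least $1-\delta$ every minimizer comes from a unitary representation. Prescribing one complete output vector then forces every minimizer to reproduce the whole table.

At a minimizer, each observed product yields an equation between unitary matrices. The difficulty is to pass from the observed equations to all of them. The original proof builds a bipartite graph on $2n$ vertices for each nonidentity element and shows that every cut is crossed. Edges share observations, so each cut needs its own selection of independent edges. The resulting bounds are summed over all cuts.

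We instead reveal two whole rows at a time. Disjoint pairs of rows are independent, and each pair shows that some matrix quotients are equal. It then suffices to follow one integer: the number of classes of quotients not yet known to be equal.

### 1.1 Summary of results

- **Block merging.** A first-moment recursion bounds the probability that a nonconstant function can be constant on each of several independent random sets (Lemma 2).
- **Passive Bernoulli recovery.** This lemma gives the full recovery theorem, for every finite group and every confidence level, under a weaker sampling condition (Theorem 4).
- **Finite regularization.** An affine form of the Matrix AM–GM inequality (Lemma 1) transfers the result to the penalized objective by completing a square (Corollary 6).

The table shows what is replaced. Statement numbers in the middle column refer to the original paper.

| Step | Anonymous (2027) | This paper |
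|---|---|---|
| Independence | Overlap bound and greedy edge selection for each cut (Lemma L.12) | One pairing of the rows for each translation |
| Propagation | Crossing-edge count, enumeration of cuts, geometric series (Lemma L.13) | One recursion for an expectation |
| Coverage | Separate estimate (Lemma L.14) | Consequence of the same recursion |
| Matrix inequality | Cited | Proved by one sum-of-squares identity |
| Finite regularization | Scalar envelope and factorization of a sextic (Theorem 4, Lemma A.3) | Completing a square |

The active-query bounds of that paper are separate results and are not treated here.

## 2 RELATED WORK

**Operator-valued factorization.** Huh (2025) introduced the model. Huh et al. (2025) classified its minimizers on fully observed group tables and proved the Matrix AM–GM inequality using a block-cyclic matrix and Schur's theorem. Our Lemma 1 uses their construction and collects the estimates into one identity. The character argument of Lemma 3 comes from their work and from Anonymous (2027). The latter is the closest prior work and contains the only earlier proof of the passive theorem that we know. From it we keep the reduction to unitary equations, the cancellation of a shared column matrix, and the passage from constant quotients to a representation. Defining a homomorphism through such quotients is familiar from Blum et al. (1993).

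**Random sets and random presentations.** Lemma 2 is a connectivity bound for a random hypergraph. Asymptotic thresholds for such models are known (Bergman & Leskelä, 2022). Following a rank deficit through independent rounds of sampling is also an established technique (see Karger, 1998). Our contribution is to reduce group recovery to independent sets, for which this technique gives an explicit bound in a few lines. Antoniuk et al. (2014) used a related cancellation, together with a giant-component theorem for random intersection graphs, to show that $\mathcal O(n^{3/2})$ random relators of length three collapse a group on $n$ generators.

**Reconstruction among group tables.** Balister et al. (2026) show that about $\frac n3\log n$ random entries determine a table among all group tables of order $n$. Their candidates form a finite set of groups. Here the candidates are arbitrary tuples of matrices, so their result does not give Theorem 4.

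## 3 PROBLEM SETTING

### 3.1 Completion task

Let $G$ be a group of order $n\ge2$ with identity $e$. A *Bernoulli-$q$ subset* of a finite set contains each element independently with probability $q$. A *mask* is a set $\Omega\subseteq G^2$ of observed pairs. The pair $(a,b)$ lies in row $a$ and column $b$, and has output $ab$. Logarithms are natural.

### 3.2 Factorization and sensitivity objective

A parameter tuple $\Theta=(A_g,B_g,C_g)_{g\in G}$ consists of complex $n\times n$ matrices, called *slices*. Its predictions and sensitivities are

$$T_{a,b,c}=\tfrac1n\operatorname{Tr}(A_aB_bC_c),\qquad r_{a,b,c}=\tfrac1n\left(\|A_aB_b\|_F^2+\|B_bC_c\|_F^2+\|C_cA_a\|_F^2\right).$$

The *positive program* is

$$(\mathrm P_+)\qquad \min_\Theta\sum_{(a,b)\in\Omega}r_{a,b,ab}\quad\text{subject to}\quad T_{a,b,ab}=1\quad((a,b)\in\Omega).$$

The *full-output constraints* at $(a,b)$ are $T_{a,b,c}=\mathbf 1_{\{ab=c\}}$ for all $c\in G$. An *anchored program* adds them to $(\mathrm P_+)$ at a nonempty set of observed pairs. For $\lambda>0$, the penalized objective is

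$$\mathcal J_\lambda(\Theta)=\sum_{(a,b)\in\Omega}\Big[\sum_{c\in G}\big|\mathbf 1_{\{ab=c\}}-T_{a,b,c}\big|^2+\lambda r_{a,b,ab}\Big].$$

### 3.3 The regular representation

The left regular representation $\rho:G\to\mathrm U(n)$ has $\operatorname{Tr}\rho(g)=n\mathbf 1_{\{g=e\}}$. A *regular-gauge tuple* is one of the form

$$A_a=X\rho(a)Y^\dagger,\qquad B_b=Y\rho(b)Z^\dagger,\qquad C_c=Z\rho(c)^\dagger X^\dagger \tag{1}$$

with $X,Y,Z\in\mathrm U(n)$. Its slices are unitary and $A_aB_bC_c=X\rho(abc^{-1})X^\dagger$. It therefore satisfies

$$T_{a,b,c}=\mathbf 1_{\{ab=c\}},\qquad r_{a,b,c}=3\qquad(a,b,c\in G). \tag{2}$$

## 4 IDENTIFIABILITY AND SAMPLE COMPLEXITY

### 4.1 Local locking

**Lemma 1** (Matrix AM–GM in affine form; after Huh et al., 2025)**.** *For every $\Theta$ and all $a,b,c\in G$,*

$$r_{a,b,c}\ge4\operatorname{Re}T_{a,b,c}-1.$$

*Equality holds exactly when $A_a,B_b,C_c$ are unitary and $A_aB_bC_c=I$.*

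The proof writes the difference of the two sides as a sum of squares (Appendix A).

Call $\Theta$ **locked** if, at every $(a,b)\in\Omega$, the slices $A_a,B_b,C_{ab}$ are unitary and

$$A_aB_b=C_{ab}^\dagger. \tag{3}$$

By Lemma 1, each observed pair costs a feasible tuple at least $3$. By (2), a regular-gauge tuple is feasible for all our programs and pays exactly $3$ per pair. Hence, *for every mask, $(\mathrm P_+)$ and every anchored program have minimum $3|\Omega|$, and all their global minimizers are locked.*

### 4.2 Block merging and coverage

Say that a family of subsets **binds** $G$ if every function on $G$ that is constant on each member of the family is constant on $G$. Adding members preserves this property. A binding family also covers $G$, since the indicator of an uncovered point would be a nonconstant function that vanishes on every member.

**Lemma 2** (Block merging)**.** *Let $S_1,\dots,S_t$ be independent Bernoulli-$q$ subsets of $G$, with $t\le n$. They fail to bind $G$ with probability at most $3n\exp(-qt)$.*

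*Proof.* Start with the partition of $G$ into singletons. At step $i$, merge all blocks that meet $S_i$. Let $N_i$ be the number of blocks after step $i$, minus one, so that $N_0=n-1$. A function that is constant on every $S_i$ is, by induction, constant on every block. Thus the family binds $G$ if $N_t=0$.

Condition on $S_1,\dots,S_{i-1}$ and on $|S_i|=k\ge1$. Draw $S_i$ by choosing a uniform point $x$, and then a uniform set of $k-1$ of the other $n-1$ points. Given $x$, exactly $N_{i-1}$ blocks do not contain $x$, and $N_i$ counts those among them that $S_i$ misses. Each of these blocks contains a point other than $x$, so it is missed with probability at most $\frac{n-k}{n-1}$. The conditional mean of $N_i$ is therefore at most $\frac{n-k}{n-1}N_{i-1}$. This also holds for $k=0$, when $N_i=N_{i-1}$.

The size $|S_i|$ is independent of the earlier sets and has mean $qn$, so

$$\mathbb E N_i\le\frac{n}{n-1}(1-q)\,\mathbb E N_{i-1}.$$

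Iterating and using $t\le n$ gives

$$\Pr(N_t\ge1)\le\mathbb EN_t\le n\Big(1+\frac1{n-1}\Big)^{n-1}(1-q)^t\le3n\exp(-qt).\qquad\square$$

### 4.3 Character anchor

Call $\Theta$ **synchronized** if there are a representation $U:G\to\mathrm U(n)$ and matrices $P,Q\in\mathrm U(n)$ such that

$$A_a=U_aP,\qquad B_b=P^\dagger U_bQ,\qquad C_c=Q^\dagger U_c^\dagger\qquad(a,b,c\in G). \tag{4}$$

Such a tuple has unitary slices and satisfies (3) on all of $G^2$.

**Lemma 3** (Character anchor; Huh et al., 2025; Anonymous, 2027)**.** *A synchronized tuple that satisfies the full-output constraints at one pair is a regular-gauge tuple.*

The constraints at that pair say that $U$ has the same character as $\rho$. Appendix B gives the proof.

### 4.4 Passive Bernoulli recovery

Our sampling condition is

$$\boxed{\,p^2n\ge3\log\frac{5n^2}{\delta}\,} \tag{5}$$

It is implied by $p^2n\ge6\log(8n^2/\delta)$, so the following statement contains Theorem 9 of Anonymous (2027).

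**Theorem 4** (Exact recovery from a Bernoulli mask)**.** *Let $G$ be a group of order $n\ge2$ and let $0<\delta<1$. For every mask $\Omega$, the minimum of $(\mathrm P_+)$ is $3|\Omega|$. If $\Omega$ is a Bernoulli-$p$ subset of $G^2$ and (5) holds, then all of the following hold on a single event of probability at least $1-\delta$.*

1. *Every global minimizer of $(\mathrm P_+)$ has the form (4). In particular, its slices are unitary and $A_aB_b=C_{ab}^\dagger$ for all $a,b\in G$.*
2. *The mask $\Omega$ is nonempty. Every anchored program has minimum $3|\Omega|$, and all its global minimizers are regular-gauge tuples. The anchors may be chosen after seeing $\Omega$, and one anchor suffices.*
3. *Every global minimizer of every anchored program satisfies $T_{a,b,c}=\mathbf 1_{\{ab=c\}}$ on $G^3$.*

*Proof.* The minimum values were found in Section 4.1. Let $\mathcal E$ be the event that each of the following $n+1$ families binds $G$:

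- the *row sets* $\{b:(a,b)\in\Omega\}$, indexed by $a\in G$;
- the *column sets* $\{a:(a,b)\in\Omega\}$, indexed by $b\in G$;
- for each $g\ne e$, the sets $S_{g,a}=\{ab:(a,b)\in\Omega\text{ and }(ga,b)\in\Omega\}$, indexed by $a\in G$.

**Step 1: the probability of $\mathcal E$.** The row sets are $n$ independent Bernoulli-$p$ subsets, and so are the column sets.

Fix $g\neq e$, of order $\ell\ge2$. Each cycle of the permutation $a\mapsto ga$ has length $\ell$ and contains $\lfloor\ell/2\rfloor\ge\ell/3$ disjoint consecutive pairs. Hence we can fix $a_1,\dots,a_t$, with $n/3\le t\le n/2$, so that the $2t$ rows $a_i,ga_i$ are distinct. An element $x$ lies in $S_{g,a_i}$ exactly when the two cells $(a_i,a_i^{-1}x)$ and $(ga_i,a_i^{-1}x)$ are observed, and different choices of $(i,x)$ use disjoint cells. The sets $S_{g,a_1},\dots,S_{g,a_t}$ are therefore independent Bernoulli-$p^2$ subsets.

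Lemma 2 thus applies to each of the $n+1$ families with $qt\ge p^2n/3$, and

$$\Pr(\mathcal E^c)\le3n(n+1)\exp(-p^2n/3)\le5n^2\exp(-p^2n/3)\le\delta.$$

**Step 2: on $\mathcal E$, every locked tuple is synchronized.** Binding families cover $G$, so every element occurs as a column, as a row and as an output of an observed pair. Hence $\Omega\ne\emptyset$ and all slices are unitary.

For $g\ne e$ and $x=ab\in S_{g,a}$, equation (3) gives

$$C_{gx}^\dagger C_x=(A_{ga}B_b)(A_aB_b)^\dagger=A_{ga}A_a^\dagger.$$

So the function $x\mapsto C_{gx}^\dagger C_x$ is constant on each $S_{g,a}$, and hence on $G$. Call its value $U_g$. For $g=e$ the function is also constant, with value $U_e=I$. Then

$$U_gU_h=(C_{gh}^\dagger C_h)(C_h^\dagger C_e)=C_{gh}^\dagger C_e=U_{gh}.$$

Thus $U$ is a unitary representation, and $C_c^\dagger=U_cQ$ with $Q=C_e^\dagger$. Equation (3) now reads

$$U_a^\dagger A_a=U_bQB_b^\dagger\qquad((a,b)\in\Omega).$$

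The left side, as a function of $a$, is constant on each column set. The right side, as a function of $b$, is constant on each row set. Both are therefore constant on $G$, and since $\Omega\neq\emptyset$ they have the same unitary value $P$. This is (4).

**Step 3: recovery.** All global minimizers are locked, so Step 2 proves assertion 1. Step 2 and Lemma 3 prove assertion 2, and (2) then gives assertion 3. The event $\mathcal E$ depends only on the mask, so it serves all minimizers and all choices of anchors at once. $\square$

Rearranging (5) gives the sample size.

**Corollary 5** (Expected pair count)**.** *The conclusions of Theorem 4 hold whenever the expected number $pn^2$ of observed pairs is at least $\sqrt3\,n^{3/2}\big(\log(5n^2/\delta)\big)^{1/2}$.*

The same event handles the penalized objective, as in Anonymous (2027, Corollary 11). The proof is in Appendix C.

**Corollary 6** (Finite regularization)**.** *Let $\lambda>0$, and let $s$ be the positive root of $s^3+2\lambda s=1$. The objective $\mathcal J_\lambda$ attains its minimum. On $\mathcal E$, every global minimizer satisfies $T_{a,b,c}=s^3\mathbf 1_{\{ab=c\}}$ on $G^3$.*

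## 5 CONCLUSION

The probabilistic content of passive group recovery is one fact: enough independent random subsets bind the set they are drawn from. Applied to pairs of rows, this fact produces a representation from the output matrices. Applied to single rows and columns, it aligns the two input families with that representation. Coverage follows from the same event.

**Open questions.** Our argument improves the constant in the sample bound and leaves its order unchanged. It does not decide two questions raised by Anonymous (2027): whether that order is necessary for this model, and whether gradient training finds the global minimizers.

## REPRODUCIBILITY STATEMENT

Section 4 and Appendices A–C contain all proofs. Beyond elementary linear algebra and probability, they use two textbook theorems, each stated where it is applied. The proofs have not been machine-checked.

## A PROOF OF THE MATRIX INEQUALITY

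We use Schur's theorem: every complex square matrix is unitarily similar to an upper triangular matrix (Horn & Johnson, 2013, Theorem 2.3.1).

*Proof of Lemma 1.* Drop the indices and put

$$M=\begin{pmatrix}0&A&0\\0&0&B\\C&0&0\end{pmatrix}.$$

The matrix $M^2$ has blocks $AB$, $BC$, $CA$ and zeros elsewhere, and $M^3=\operatorname{diag}(ABC,BCA,CAB)$. Hence $\|M^2\|_F^2=nr$ and $\operatorname{Tr}M^3=3nT$.

Let $R$ be upper triangular and unitarily similar to $M$, with diagonal entries $z_1,\dots,z_{3n}$. Every complex number $z$ satisfies

$$3|z|^4-4\operatorname{Re}z^3+1=2|z^2-\bar z|^2+(|z|^2-1)^2.$$

The diagonals of $R^2$ and $R^3$ are $(z_i^2)$ and $(z_i^3)$, so

$$\begin{aligned}3n\,(r-4\operatorname{Re}T+1)&=3\|R^2\|_F^2-4\operatorname{Re}\operatorname{Tr}R^3+3n\\&=3\sum_{i<j}|(R^2)_{ij}|^2+\sum_i\Big(2|z_i^2-\bar z_i|^2+(|z_i|^2-1)^2\Big)\ \ge\ 0.\end{aligned}$$

Suppose equality holds. Then $R^2$ is diagonal and $z_i^3=z_i\bar z_i=1$ for all $i$. Thus $R^2$ is unitary, and $(R^3+I)(R^3-I)=R^6-I=0$. The matrix $R^3+I$ is triangular with every diagonal entry equal to $2$, so it is invertible and $R^3=I$. It follows that $R=(R^2)^2$ is unitary.

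Therefore $M^3=I$ and $MM^\dagger=\operatorname{diag}(AA^\dagger,BB^\dagger,CC^\dagger)=I$. So $A,B,C$ are unitary with $ABC=I$. Conversely, any such triple has $r=3$ and $T=1$, which gives equality. $\square$

## B PROOF OF THE CHARACTER ANCHOR

We use the fact that two finite-dimensional complex representations of a finite group with the same character are isomorphic (Serre, 1977, §2.3).

*Proof of Lemma 3.* By (4), $T_{a,b,c}=\frac1n\operatorname{Tr}U_{abc^{-1}}$. Fix the anchored pair $(a,b)$. As $c$ runs through $G$, so does $abc^{-1}$, and the constraints give $\operatorname{Tr}U_g=n\mathbf 1_{\{g=e\}}$ for all $g$. Hence some invertible $W$ satisfies $U_gW=W\rho(g)$ for all $g$.

Since $U_g$ is unitary, $\rho(g)^\dagger W^\dagger W\rho(g)=W^\dagger W$. So $W^\dagger W$ commutes with every $\rho(g)$, and therefore $(W^\dagger W)^{-1/2}$ does too. The matrix $X=W(W^\dagger W)^{-1/2}$ is then unitary and satisfies $U_g=X\rho(g)X^\dagger$. Taking $Y=P^\dagger X$ and $Z=Q^\dagger X$ turns (4) into (1). $\square$

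## C PROOF OF THE FINITE-REGULARIZATION COROLLARY

*Proof of Corollary 6.* Write an arbitrary tuple as $s\Theta$. Scaling by $s$ multiplies $T$ by $s^3$ and $r$ by $s^4$. Since $1-s^3=2\lambda s$, every complex $z$ satisfies

$$|1-s^3z|^2=|2\lambda s+s^3(1-z)|^2=4\lambda^2s^2+4\lambda s^4(1-\operatorname{Re}z)+s^6|1-z|^2.$$

With $T$ and $r$ evaluated at $\Theta$, this gives

$$\begin{aligned}\mathcal J_\lambda(s\Theta)={}&|\Omega|\,(4\lambda^2s^2+3\lambda s^4)+s^6\sum_{(a,b)\in\Omega}\sum_{c\in G}\big|\mathbf 1_{\{ab=c\}}-T_{a,b,c}\big|^2\\&+\lambda s^4\sum_{(a,b)\in\Omega}\big(r_{a,b,ab}-4\operatorname{Re}T_{a,b,ab}+1\big).\end{aligned}$$

Every summand is nonnegative, by Lemma 1 in the case of the last sum. By (2), all of them vanish at a regular-gauge tuple. So the minimum is attained, and $s\Theta$ is a global minimizer exactly when every summand vanishes.

In that case $\Theta$ satisfies the full-output constraints and has $r_{a,b,ab}=3$ at every observed pair. On $\mathcal E$, it is therefore a global minimizer of the program anchored at all of $\Omega$, and Theorem 4 gives $T_{a,b,c}(s\Theta)=s^3\mathbf 1_{\{ab=c\}}$ on $G^3$. $\square$
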